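\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\W}{\mathtt{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\ii}{\mathrm{i}}

\onecolumn

\begin{document}

\title{The Cost of Measurement Disturbance in\\ Quantum Byzantine Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When some senders of a classical-quantum multiple-access channel may be dishonest, measuring the message of one sender can destroy that of another. We bound the cost of this effect for random codes in which each sender shares a private key with the receiver. Any such code with a separate decoder for each of $L$ adversarial scenarios can be converted into a code with a single decoder. Each average error probability grows by at most $\delta$, and each sender loses $O(L(L+\log(1/\delta)))$ bits, independently of the channel, the block length and the message sizes. A two-sender example shows that a loss of $\log(1/\delta)-O(1)$ bits can be necessary. We deduce the optimal second-order rates when each sender must be protected against all the others, for channels with positive definite outputs, strict saddle points and positive dispersions. For all channels with finite alphabets and finite-dimensional output, we deduce the random capacity region under an arbitrary adversary structure. Neither formula depends on a decoding order.
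\end{abstract}

\section{Introduction}

A shared communication medium is exposed to its own users. A compromised device knows the protocol, holds a valid key, and can send whatever it likes. The receiver should still recover the messages of the honest users, without being told who they are.

For an external jammer, the appropriate model is the arbitrarily varying channel \cite{BBT}. Its multiple-access version was solved for random codes in \cite{Jahn}. In the classical-quantum setting, the multiple-access channel was treated in \cite{Winter}, the arbitrarily varying channel in \cite{AB}, and their combination in \cite{DWH}. Second-order rates are known for memoryless classical-quantum channels \cite{TT} and have been studied for classical arbitrarily varying channels \cite{KK}.

In a Byzantine multiple-access channel the jammer is one of the senders. The classical random capacity region was found by Sangwan, Bakshi, Dey and Prabhakaran (\cite{SBDP0}, \cite{SBDP}). In \cite{SBDP0} the receiver runs one decoder for each possible adversary. Each sender uses only a sparse secret subset of its codebook, so that wrong answers can be recognized and discarded.

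A quantum receiver cannot copy the channel output in order to run several decoders. Cai and Deppe \cite{CD} introduced the Byzantine multiple-access classical-quantum channel and pointed out that the measurement for a dishonest sender need not be gentle. For two senders, their main result \cite[Theorem III.1]{CD} reads
\begin{equation}\label{eq:CD}
R_1\le\max_{p_1}\min_{p_2}I(p_1,B),\qquad R_2\le\max_{p_2}\min_{p_1}I(p_2,E_1B),
\end{equation}
where $E_1B$ is the output after the measurement for sender 1. The second bound therefore depends on the first decoder. Their formulas for $k$ senders and one adversary contain similar terms, and the undisturbed two-sender region is stated only under an orthogonality assumption \cite[Corollary III.5]{CD}. The recent survey \cite{CDS} also presents the achievable rates as dependent on the decoding order.

In this work, we compare the Byzantine receiver with an \emph{informed} receiver, who is told which senders are dishonest and which messages are wanted. All results concern random codes with private keys and the average error criterion.
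\begin{itemize}
\item Our main result, Theorem \ref{thm:main}, holds at every block length and every error level. With $L$ possible scenarios, the Byzantine receiver attains all the error probabilities of the informed receiver up to an additive $\delta$, at a cost of $O(L(L+\log(1/\delta)))$ bits per sender for the whole block.
\item The dependence on $\delta$ is optimal up to a constant factor. Proposition \ref{prop:lower} gives a two-sender channel on which $\log(1/\delta)-7$ bits must be lost at large block lengths. At zero error, its sum rate drops from $2$ to $1$.
\item Theorem \ref{thm:second} gives the optimal second-order rates for two senders, and for $k$ senders who must each be protected against all the others. It assumes positive definite outputs, strict saddle points and positive dispersions.
\item Theorem \ref{thm:region} gives the random capacity region for $k$ senders and any family of possible dishonest coalitions, without those assumptions. In particular, $E_1B$ can always be replaced by $B$ in \eqref{eq:CD}.
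\end{itemize}

Several ideas in the proofs come from earlier work. The sparse secret subsets are those of \cite{SBDP0}. Testing an eigenvalue of an acceptance operator, and keeping a state in a useful subspace during repeated measurements, are ideas from witness-preserving amplification \cite{MW} and from the state repair procedure of \cite{CMSZ}. Our stability estimate is an operator form of the hybrid argument of \cite{BBBV}. The new ingredient is the measurement in Lemma \ref{lem:merge}, whose stability does not depend on the number of outcomes. To construct the informed codes in the two applications, we use Hayashi's universal states \cite{Hay}, which were applied to arbitrarily varying channels in \cite{DWH}, and Sen's tilting method \cite{Sen} in the form given by Wilde \cite{Wilde}.

\section{Preliminaries}

All alphabets are finite, all Hilbert spaces are finite-dimensional, and logarithms are binary. We write $[k]=\{1,\dots,k\}$, $a^+=\max\{a,0\}$ and $x_G=(x_i)_{i\in G}$. The set of states on $B$ is $\mathcal S(B)$, and $\|\cdot\|$ is the vector or operator norm. We denote conditional von Neumann entropy by $S(\cdot|\cdot)$, conditional mutual information by $I(\cdot\,;\cdot|\cdot)$, and the standard normal distribution function by $\Phi$. For commuting Hermitian operators, $\{A\ge A'\}$ is the projector onto the nonnegative spectral subspace of $A-A'$. A \emph{sub-POVM} is a finite family of positive semidefinite operators whose sum is at most $I$.

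\begin{definition}
A $k$-user Byzantine multiple-access classical-quantum channel is a map $\W:X_1\times\dots\times X_k\to\mathcal S(B)$ together with a list of \emph{scenarios} $(T_j,H_j)$, $j\in[L]$. Here $T_j$ and $H_j\neq\emptyset$ are disjoint subsets of $[k]$. In scenario $j$ the senders in $T_j$ are dishonest, and the messages of the senders in $H_j$ must be decoded. We put $d=\dim B$.
\end{definition}

Two kinds of lists will appear. The \emph{individual scenarios} are $([k]\setminus\{i\},\{i\})$, $i\in[k]$. For $k=2$ they express the requirement of \cite{CD}, since honest behavior of the other sender is one possible attack. An \emph{adversary structure} is a family $\mathcal A$ of proper subsets of $[k]$ that contains $\emptyset$. Its scenarios are $(T,T^c)$, $T\in\mathcal A$.

\begin{definition}
In a random code of length $n$, sender $i$ has a uniform message in $M_i=\{0,1\}^{N_i}$ and a finite-valued random key $\gamma_i$, which it shares with the receiver. All messages and keys are independent. An honest sender transmits a word $x_i(m_i,\gamma_i)\in X_i^n$.
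\begin{itemize}
\item A \emph{Byzantine code} has, for each $\gamma=(\gamma_1,\dots,\gamma_k)$, one POVM with outcomes in $M_1\times\dots\times M_k$.
\item An \emph{informed code} has, for each $\gamma$ and each $j\in[L]$, a POVM $\{D^{j,\gamma}_v\}$ with outcomes in $\prod_{i\in H_j}M_i$.
\end{itemize}
An attack in scenario $j$ consists of an input $s\in X_{T_j}^n$ and a value of the keys $\gamma_{T_j}$. The error $e_j$ is the maximum over attacks of the probability that $m_{H_j}$ is decoded incorrectly. This probability is averaged over the messages and keys of the senders outside $T_j$.
\end{definition}

Thus the dishonest senders may collude and may even choose their own keys, but they do not see the keys or messages of the others. Our converses use only attacks that ignore the keys. Uniform keys, as in \cite{CD}, approximate any finite key distribution arbitrarily well.

Successive measurements define a single POVM. Conversely, a POVM $\{D_{m_1m_2}\}$ can be performed successively in either order. For instance, one first applies the Kraus operators $\sqrt{D_{m_1}}$, where $D_{m_1}=\sum_{m_2}D_{m_1m_2}$, and then measures $\{D_{m_1}^{-1/2}D_{m_1m_2}D_{m_1}^{-1/2}\}_{m_2}$ on the support of $D_{m_1}$. Our results therefore hold for any prescribed order, provided that later measurements may depend on earlier outcomes.

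\begin{definition}
A tuple $(R_1,\dots,R_k)$ of nonnegative rates is achievable if there are Byzantine codes with $\liminf_n N_i/n\ge R_i$ for all $i$ and $\max_je_j\to0$. The random capacity region is the closure of the set of achievable tuples.
\end{definition}

We use three known results. First, by the Hayashi--Nagaoka inequality \cite{HN}, for any operators $0\le\Gamma_m\le I$ there is a POVM $\{D_m\}$ such that
\begin{equation}\label{eq:HN}
I-D_m\le(1+c)(I-\Gamma_m)+(2+c+c^{-1})\sum_{m'\ne m}\Gamma_{m'}\qquad\text{for all }c>0.
\end{equation}

Second, let $x\mapsto\rho_x$ be a memoryless channel with capacity $C$ and a unique optimal input distribution $p$. Put $\sigma=\sum_xp(x)\rho_x$ and
\begin{equation}\label{eq:V}
V=\sum_xp(x)\tr\bigl(\rho_x(\log\rho_x-\log\sigma)^2\bigr)-C^2 .
\end{equation}
By \cite[Theorem 4]{TT}, a code of length $n$ with average error at most $\epsilon\in(0,1)$ carries at most $nC+\sqrt{nV}\,\Phi^{-1}(\epsilon)+o(\sqrt n)$ bits.

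Third, we need the universal states of \cite{Hay}. Let $\omega^{(n)}$ be the uniform mixture of the normalized projectors onto the isotypic components of the permutation action on $B^{\otimes n}$. For a word $z\in Z^n$ in which the letter $a$ occurs $n_a$ times, let $\omega_z=\bigotimes_a\omega^{(n_a)}$, where the factor for $a$ acts on the positions of $a$. Schur--Weyl duality gives the following properties.
\begin{itemize}
\item[(U1)] The state $\omega_z$ is positive definite and invariant under the permutations that fix $z$. It commutes with every operator invariant under these permutations.
\item[(U2)] Every state invariant under these permutations is at most $(n+1)^{d^2|Z|}\omega_z$.
\end{itemize}

\section{Message Transmission over Quantum Byzantine Multiple Access Channels}

\subsection{Impact of Measurement Disturbance}\label{sec:example}

For a classical channel with the individual scenarios, every informed code is also a Byzantine code, because all decoders can read the same output. The following example shows that a quantum channel can force a loss, however the code is designed.

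Let $X_1=X_2=\{0,1,*\}$ and $B=(\mathbb C^2\otimes\mathbb C^2)\oplus\mathbb C^2$. In the second summand, put $|\tilde b\rangle=(|0\rangle+(-1)^b|1\rangle)/\sqrt2$. For $a,b\in\{0,1\}$ define
\[
\W(a,b)=|ab\rangle\langle ab|,\qquad \W(a,*)=|a\rangle\langle a|,\qquad \W(*,b)=|\tilde b\rangle\langle\tilde b|,\qquad \W(*,*)=\tfrac12I_{\mathbb C^2}.
\]
We consider the two individual scenarios.

\subsection*{Encoding Strategy}
Each sender transmits $n$ message bits without coding and never uses $*$.

\subsection*{Decoding Strategy}
To decode sender 1, the receiver measures every output in the basis $\{|ab\rangle\}\cup\{|a\rangle\}$. To decode sender 2, it uses the basis $\{|ab\rangle\}\cup\{|\tilde b\rangle\}$. This is an informed code with $N_1=N_2=n$ and $e_1=e_2=0$.

\begin{proposition}\label{prop:lower}
For this channel, every Byzantine code with $N_1=N_2=n-r$, where $0\le r\le n/2-2$, satisfies
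\[
\max\{e_1,e_2\}\ge2^{-r-7}.
\]
A Byzantine code with $e_1=e_2=0$ exists if and only if $N_1+N_2\le n$.
\end{proposition}

\begin{proof}
Let $\epsilon=\max\{e_1,e_2\}$, and let the dishonest sender transmit $*$ in all positions. By averaging, we can fix both keys so that the two average errors under these attacks sum to at most $2\epsilon$.

Every message $m$ of sender 1 now produces a mixture of computational basis vectors of $(\mathbb C^2)^{\otimes n}$. Let $\phi_m$ be a vector in this mixture with the smallest decoding error. In the same way, choose a Hadamard basis vector $\psi_{m'}$ for every message $m'$ of sender 2. Then $|\langle\phi_m|\psi_{m'}\rangle|=2^{-n/2}$. After a Naimark dilation, the two marginals of the decoder are commuting projective measurements $\{P_m\}$ and $\{Q_{m'}\}$.

Take $g_1$ messages of sender 1 and $g_2$ messages of sender 2 whose vectors have error at most $\alpha<1/2$. The selected vectors of each sender are then distinct, and hence orthonormal. We have
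\[
\langle\phi_m|\psi_{m'}\rangle=\langle P_mQ_{m'}\phi_m|P_mQ_{m'}\psi_{m'}\rangle+\langle P_m\phi_m|(I-Q_{m'})\psi_{m'}\rangle+\langle(I-P_m)\phi_m|\psi_{m'}\rangle .
\]
Sum the absolute values over the selected pairs. By Cauchy--Schwarz, the first term contributes at most $\sqrt{g_1g_2}$. The vectors $P_m\phi_m$ are orthogonal with norms at most one, so the second term contributes at most $g_2\sqrt{g_1\alpha}$. The $\psi_{m'}$ are orthonormal, so the third contributes at most $g_1\sqrt{g_2\alpha}$. Hence
\begin{equation}\label{eq:overlap}
g_1g_22^{-n/2}\le\sqrt{g_1g_2}+g_2\sqrt{g_1\alpha}+g_1\sqrt{g_2\alpha}.
\end{equation}

For the first claim we may assume $\epsilon<1/8$. Markov's inequality allows $g_1=g_2=g=2^{n-r-1}$ and $\alpha=4\epsilon$. Since $g\ge2\cdot2^{n/2}$, inequality \eqref{eq:overlap} gives $\frac12g^22^{-n/2}\le4g^{3/2}\sqrt\epsilon$. This is $\epsilon\ge g2^{-n}/64=2^{-r-7}$.

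If $\epsilon=0$, we take all messages and $\alpha=0$, and obtain $N_1+N_2\le n$. Conversely, any such pair is attained by assigning disjoint sets of positions to the two senders and measuring each position in the basis of its owner.
\end{proof}

\subsection{Main Result}

For a fixed number of scenarios, no channel is worse than this example by more than a constant factor as $\delta\to0$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ with the following property. Let $\W$ be a $k$-user Byzantine multiple-access classical-quantum channel with $L$ scenarios, let $0<\delta<1$, and put
\[
r=\bigl\lceil c_0L\bigl(L+\log(1/\delta)\bigr)\bigr\rceil .
\]
For every informed code with message lengths $N_1,\dots,N_k$ and errors $e_1,\dots,e_L$, there is a Byzantine code of the same block length with message lengths $(N_1-r)^+,\dots,(N_k-r)^+$ and errors at most $e_1+\delta,\dots,e_L+\delta$.
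\end{theorem}

The proof rests on a rule that merges $L$ sub-POVMs into one measurement.

\begin{lemma}\label{lem:merge}
Fix $0<\delta<1$, a Hilbert space and finite sets $\mathcal V_1,\dots,\mathcal V_L$. To every family $F$ of sub-POVMs $\{F^j_v:v\in\mathcal V_j\}$, $j\in[L]$, one can assign a measurement $\mathcal M(F)$ with outcomes $(y_1,\dots,y_L)$, $y_j\in\mathcal V_j\cup\{\perp\}$, such that the following hold for every state $\rho$.
\begin{enumerate}
\item[(i)] If $F^j_v=0$, then $\Pr[y_j=v]=0$.
\item[(ii)] If $F^j_{v'}=0$ for all $v'\ne v$, then $\Pr[y_j=v]\ge\tr(\rho F^j_v)-\delta$.
\item[(iii)] Let $F$ be random and let $\bar F$ and $\rho$ be fixed. Suppose that $\bar F^j_v\le F^j_v$ always, and that $\E\sum_v(F^j_v-\bar F^j_v)\le\mu I$ for all $j$. Then, for any fixed set of outcomes, its expected probability under $\mathcal M(F)$ and its probability under $\mathcal M(\bar F)$ differ by at most
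\[
2^{c_1L(L+\log(1/\delta))}\sqrt\mu ,
\]
where $c_1$ is an absolute constant.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix once and for all a smooth function $\theta:\mathbb R\to[0,\pi/2]$ that equals $0$ on $(-\infty,1]$ and $\pi/2$ on $[2,\infty)$. Let $f_0=\cos\theta$ and $f_1=\sin\theta$. Let $g(x)=f_1(x)/\sqrt x$ for $x>1$, and $g(x)=0$ otherwise. All three functions are smooth and bounded by one. Put
\[
\eta=2^{-L}\delta^2/4,\qquad w=\eta^4/2,\qquad F^j=\sum_vF^j_v .
\]
The measurement has two rounds. The first decides which of the $y_j$ will be read, and produces only $L$ bits. The second reads them, and keeps the state in a subspace where the remaining ones can still be read.

\emph{First round.} Let $K_0=I$. For $j=1,\dots,L$, put $\Theta_j=K_{j-1}F^jK_{j-1}^\dagger$ and perform the binary measurement with Kraus operators $f_0(\Theta_j/\eta)$ and $f_1(\Theta_j/\eta)$. If the outcome is $b_j$, put
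\[
K_j=f_{b_j}(\Theta_j/\eta)K_{j-1}.
\]
Thus $K_j$ is the Kraus operator of the history $b_1,\dots,b_j$. We suppress the history in the notation.

The space $\ran K_{j-1}$ is invariant under $\Theta_j$, so $\ran K_j\subseteq\ran K_{j-1}$. If $b_j=1$, then $\ran K_j$ lies in the spectral subspace of $\Theta_j$ above $\eta$. Consequently,
\begin{equation}\label{eq:home}
\langle\phi|\Theta_j|\phi\rangle\ge\eta\|\phi\|^2\qquad\text{if }b_j=1\text{ and }\phi\in\ran K_L .
\end{equation}

\emph{Second round.} Let $Y=K_LK_L^\dagger$, and let $\mathcal L_j$ be the span of its eigenvectors with eigenvalue at least $2^{-j}\eta$. Then $\mathcal L_0\subseteq\dots\subseteq\mathcal L_L\subseteq\ran K_L$. The operator $\Omega_j=f_1(2^jY/\eta)$ has range in $\mathcal L_j$ and acts as the identity on $\mathcal L_{j-1}$.

For $j=1,\dots,L$ proceed as follows. If $b_j=0$, set $y_j=\perp$ and leave the state unchanged. If $b_j=1$, put
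\[
Q_v=\Omega_jK_{j-1}F^j_vK_{j-1}^\dagger\Omega_j,\qquad Z=\sum_vQ_v^2,
\]
and measure with the Kraus operators
\begin{equation}\label{eq:kraus}
w^{-1/2}Q_v\,g(Z/w)\quad\text{for }y_j=v,\qquad\qquad f_0(Z/w)\quad\text{for }y_j=\perp .
\end{equation}
The corresponding effects sum to $f_1(Z/w)^2+f_0(Z/w)^2=I$. Each of these Kraus operators maps $\mathcal L_j$ into itself. This defines $\mathcal M(F)$, and (i) is immediate.

\emph{Proof of (ii).} Here $F^j=F^j_v$, and by (i) it suffices to bound $\Pr[y_j=\perp]$. The effect of the event $b_j=0$ is
\[
P=\sum_{b_1,\dots,b_{j-1}}K_{j-1}^\dagger f_0(\Theta_j/\eta)^2K_{j-1}\le I .
\]
Using $\|A^\dagger A\|=\|AA^\dagger\|$ in each summand, we get
\[
\bigl\|\sqrt{F^j}P\sqrt{F^j}\bigr\|\le\sum_{b_1,\dots,b_{j-1}}\bigl\|f_0(\Theta_j/\eta)^2\Theta_j\bigr\|\le2^{j-1}\cdot2\eta\le\delta^2/4 .
\]
The same identity, applied to the row $(\sqrt P\ \ \sqrt{F^j})$, gives
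\[
\|P+F^j\|=\left\|\begin{pmatrix}P&\sqrt P\sqrt{F^j}\\ \sqrt{F^j}\sqrt P&F^j\end{pmatrix}\right\|\le1+\delta/2 .
\]
Hence
\begin{equation}\label{eq:round1}
\Pr[b_j=0]\le1-\tr(\rho F^j_v)+\delta/2 .
\end{equation}

Now fix a history $b\in\{0,1\}^L$ with $b_j=1$. By \eqref{eq:home}, $Q_v=\Omega_j\Theta_j\Omega_j\ge\eta\Omega_j^2$. Moreover $Z=Q_v^2$, so $f_0(Z/w)$ vanishes on the spectral subspace where $Q_v\ge\sqrt{2w}=\eta^2$. For $\chi\in\mathcal L_{j-1}$ it follows that
\begin{equation}\label{eq:fail}
\|f_0(Z/w)\chi\|^2=\|f_0(Z/w)\Omega_j\chi\|^2\le\eta^{-1}\|f_0(Z/w)Q_vf_0(Z/w)\|\,\|\chi\|^2\le\eta\|\chi\|^2 .
\end{equation}
By linearity we may assume $\rho=|\psi\rangle\langle\psi|$. Write $K_L\psi=\phi+\phi'$ with $\phi\in\mathcal L_0$ and $\phi'\perp\mathcal L_0$. The definition of $\mathcal L_0$ gives $\|\phi'\|\le\sqrt\eta$.

Consider the contraction that performs steps $1,\dots,j-1$ of the second round, stores their outcomes in orthogonal registers, and then applies $f_0(Z/w)$. Every branch that starts from $\phi$ enters step $j$ in $\mathcal L_{j-1}$. By \eqref{eq:fail}, the image of $\phi$ has norm at most $\sqrt\eta$. The same bound holds for the image of $\phi'$. The probability of the history $b$ together with $y_j=\perp$ is therefore at most $4\eta$. Summing over $b$ gives $\Pr[b_j=1,y_j=\perp]\le2^{L+1}\eta\le\delta/2$. With \eqref{eq:round1}, this proves (ii).

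\emph{Proof of (iii).} For an operator $A$ constructed from $F$, let $\bar A$ be the operator constructed in the same way from $\bar F$, with the same history $b$. Put $\Delta=A-\bar A$ and
\[
\ell(A)=\max\bigl\{\|\E\Delta^\dagger\Delta\|,\ \|\E\Delta\Delta^\dagger\|\bigr\}^{1/2}.
\]
The quantity $\|\E\Delta^\dagger\Delta\|^{1/2}=\max_{\|\psi\|=1}(\E\|\Delta\psi\|^2)^{1/2}$ is a norm. It does not increase when $\Delta$ is multiplied by a random contraction on the left or by a fixed contraction on the right. The identity $AA'-\bar A\bar A'=A(A'-\bar A')+(A-\bar A)\bar A'$, and the same identity for the adjoints, give
\begin{equation}\label{eq:product}
\ell(AA')\le\ell(A)+\ell(A')\qquad\text{for contractions.}
\end{equation}
Taking adjoints or tensoring with an identity leaves $\ell$ unchanged. For a block operator, $\ell$ is at most the sum of its values on the blocks.

For Hermitian $A$, Duhamel's formula
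\[
e^{\ii\xi A}-e^{\ii\xi\bar A}=\ii\int_0^\xi e^{\ii tA}(A-\bar A)e^{\ii(\xi-t)\bar A}\,dt
\]
gives $\ell(e^{\ii\xi A})\le|\xi|\ell(A)$. Each $f\in\{f_0,f_1,g\}$ has $f',f''\in L^2(\mathbb R)$. Hence $f'(x)=\int\varphi(\xi)e^{\ii\xi x}d\xi$ with $\varphi\in L^1(\mathbb R)$, and $f(x)=f(0)+\int\varphi(\xi)(e^{\ii\xi x}-1)(\ii\xi)^{-1}d\xi$. So there is an absolute constant $c\ge1$ with
\begin{equation}\label{eq:function}
\ell(f(A/t))\le c\,\ell(A)/t\qquad\text{for }f\in\{f_0,f_1,g\},\ t>0 .
\end{equation}

Let $\mathbf F^j=\sum_v|v\rangle\otimes F^j_v$ be the column with entries $F^j_v$. It is a contraction. Put $\Delta_v=F^j_v-\bar F^j_v$ and $\boldsymbol\Delta=\sum_v|v\rangle\otimes\Delta_v$. Since $\{\Delta_v\}$ is a sub-POVM,
\[
\Bigl(\sum_v\Delta_v\Bigr)^2\le\sum_v\Delta_v,\qquad\boldsymbol\Delta^\dagger\boldsymbol\Delta\le\sum_v\Delta_v,\qquad\boldsymbol\Delta\boldsymbol\Delta^\dagger\le\bigoplus_v\Delta_v .
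\]
For the last inequality, write $\boldsymbol\Delta$ as $\bigoplus_v\sqrt{\Delta_v}$ times the contraction $\sum_v|v\rangle\otimes\sqrt{\Delta_v}$. Thus $\ell(F^j)\le\sqrt\mu$ and $\ell(\mathbf F^j)\le\sqrt\mu$, whatever the size of $\mathcal V_j$.

We now follow the construction for a fixed history $b$. By \eqref{eq:product} and \eqref{eq:function},
\[
\ell(K_j)\le\ell(K_{j-1})+\frac c\eta\bigl(2\ell(K_{j-1})+\sqrt\mu\bigr),\qquad\text{so}\qquad\ell(K_j)+\sqrt\mu\le a:=(3c/\eta)^L\sqrt\mu .
\]
In what follows all implied constants are absolute. Since $2^L\le1/\eta$, we have $\ell(\Omega_j)=O(\eta^{-2}a)$. The column with entries $Q_v$ is the product of contractions
\[
\mathbf Q=(I\otimes\Omega_jK_{j-1})\,\mathbf F^jK_{j-1}^\dagger\Omega_j ,
\]
and $Z=\mathbf Q^\dagger\mathbf Q$. Hence $\ell(\mathbf Q)$ and $\ell(Z)$ are $O(\eta^{-2}a)$. The isometry of the measurement \eqref{eq:kraus} has the two blocks $w^{-1/2}\mathbf Qg(Z/w)$ and $f_0(Z/w)$. Its value of $\ell$ is therefore $O(w^{-3/2}\eta^{-2}a)=O(\eta^{-8}a)$.

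Compose these isometries with $K_L$, and collect the $2^L$ histories as blocks. The result is an isometry $\mathbf U$ whose outcome registers realize $\mathcal M(F)$, and
\[
\ell(\mathbf U)=O(L2^L\eta^{-8}a)=O\bigl(\eta^{-10}(3c/\eta)^L\bigr)\sqrt\mu .
\]
For a fixed projector $\Pi$ and a fixed unit vector $\psi$ we have $\bigl|\E\|\Pi\mathbf U\psi\|^2-\|\Pi\bar{\mathbf U}\psi\|^2\bigr|\le2\ell(\mathbf U)$. Since $\log(1/\eta)=L+2+2\log(1/\delta)$, claim (iii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use Lemma \ref{lem:merge} with parameter $\delta/2$. Choose the absolute constant $c_0$ so large that
\begin{equation}\label{eq:choice}
2^{c_1L(L+\log(2/\delta))}\,2^{-r/2}\le\delta/2
\end{equation}
for all $L\geq1$ and $0<\delta<1$.

\emph{Encoding.} Let $r_i=\min\{r,N_i\}$. The new key of sender $i$ consists of $\gamma_i$ and an independent, uniformly random function $h_i:\{0,1\}^{N_i-r_i}\to\{0,1\}^{r_i}$. To send $m_i$, the sender applies the old encoder to $z_i=(m_i,h_i(m_i))$. Call a word in $\{0,1\}^{N_i}$ \emph{valid} if it lies on the graph of $h_i$.

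\emph{Decoding.} For $j\in[L]$ and $v=(v_i)_{i\in H_j}$, let $F^j_v=D^{j,\gamma}_v$ if all $v_i$ are valid, and $F^j_v=0$ otherwise. The receiver measures $\mathcal M(F)$. For sender $i$, it takes the smallest $j$ with $i\in H_j$ and $y_j\ne\perp$, and outputs the first $N_i-r_i$ bits of the $i$-th component of $y_j$. If there is no such $j$, it outputs a fixed message.

\emph{Error analysis.} Fix a scenario $j$ and an attack, including the new keys of the dishonest senders. Condition on $\gamma$, on all messages, on the functions $h_i$ for $i\notin H_j$, and on the values $h_i(m_i)$ for $i\in H_j$. This fixes the received state $\rho$. The remaining values of the functions $h_i$, $i\in H_j$, are still independent and uniform. Hence, for $i\in H_j$, a given word $v_i\ne z_i$ is valid with probability at most $2^{-r}$. (If $r_i<r$, then $z_i$ is the only valid word.)

For every $j'\in[L]$ define
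\[
\bar F^{j'}_v=\begin{cases}F^{j'}_v&\text{if }v_i=z_i\text{ for all }i\in H_{j'}\cap H_j,\\0&\text{otherwise.}\end{cases}
\]
The conditioning fixes $\bar F$. We have $\bar F^{j'}_v\le F^{j'}_v$ and
\[
\E\sum_v(F^{j'}_v-\bar F^{j'}_v)\le2^{-r}\sum_vD^{j',\gamma}_v=2^{-r}I .
\]

Suppose that the receiver measured $\mathcal M(\bar F)$. By (i), every outcome $y_{j'}\ne\perp$ would have $i$-th component $z_i$ for all $i\in H_{j'}\cap H_j$. All messages in $H_j$ would thus be decoded correctly whenever $y_j\ne\perp$. The $j$-th sub-POVM of $\bar F$ vanishes except at $z_{H_j}$. By (ii), the success probability would be at least $\tr(\rho D^{j,\gamma}_{z_{H_j}})-\delta/2$.

By (iii) and \eqref{eq:choice}, the conditional success probability of the actual receiver is at least $\tr(\rho D^{j,\gamma}_{z_{H_j}})-\delta$. Finally, the words $z_i$ of the honest senders are uniform, and independent of each other and of $\gamma$. So the mean of this trace is the success probability of the informed code under the same input and the same old keys of the dishonest senders. It is at least $1-e_j$.
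\end{proof}

The proof uses only one property of the channel: the received state does not depend on the unused values of the honest functions $h_i$. It therefore applies unchanged to channels with memory, and to classical messages sent over channels with quantum inputs and entangled attacks.

With $\delta=1/n$, Theorem \ref{thm:main} costs $O(\log n)$ bits. To find first- and second-order rates, it remains to construct informed codes. We prepare the tests that they will use.

Fix a set $T$ of dishonest senders and put $H=T^c$. Fix a word $u$ of length $n$ over a finite time-sharing alphabet and an attack $s\in X_T^n$. Draw the letters $x_{i,t}$, for $i\in H$ and $t\in[n]$, independently from distributions $p_i(\cdot|u_t)$. Probabilities below refer to this choice, followed by a measurement of $\rho=\W^{\otimes n}(x_H,s)$.

The associated single-letter state is defined as follows. The pair $(U,X_T)$ has the joint type of $(u,s)$ as its distribution. Given this pair, the inputs $X_i\sim p_i(\cdot|U)$, $i\in H$, are independent, and $B$ is the channel output. For $G\subseteq H$, let $\sigma_G(\cdot,\cdot)$ be the state of $B$ given $(U,X_G)$. Define
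\[
\omega_G=\omega_{(u,x_G)},\qquad A_G=\sum_{t=1}^n\log\sigma_G(u_t,x_{G,t}).
\]
The $t$-th term acts on the $t$-th output, and the logarithm is set to zero on the kernel. Note that $\omega_G$ does not depend on the attack. By (U1), it commutes with $A_G$ and with $\omega_H$.

\begin{lemma}\label{lem:tests}
There is a constant $\kappa$, depending only on $d$ and the alphabet sizes, such that the following hold for $n\ge2$ and $G,J\subseteq H$.
\begin{enumerate}
\item[(a)] $\Pr\bigl[|\log\omega_G-A_G|>\kappa\log n\bigr]\le1/n$.
\item[(b)] $n^{-1}\log\omega_G+S(B|X_GU)$ tends to zero in probability, uniformly in $u$ and $s$.
\item[(c)] For every fixed $x_{H\setminus J}$ and every real $\beta$, we have $\E_{x_J}\{\omega_H\ge2^\beta\omega_{H\setminus J}\}\le n^\kappa2^{-\beta}I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Keep $A_G$ fixed, and replace $s$ by a random word whose letters are drawn independently from the conditional type of $s$ given $u$. Given $x_G$, the output is then $\sigma=\bigotimes_t\sigma_G(u_t,x_{G,t})$. This state commutes with $\omega_G$, and $A_G=\log\sigma$ on its support. By (U2), $A_G\le\log\omega_G+O(\log n)$ with probability one. Since $\tr\omega_G=1$, the event $\log\omega_G>A_G+\kappa\log n$ has probability at most $n^{-\kappa}$.

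The random attack has the same joint type with $u$ as $s$ with probability at least $n^{-O(1)}$. By symmetry under the permutations that fix $u$, all attacks of this type give the event in (a) the same probability. This proves (a) for large enough $\kappa$.

(b) Under the attack $s$, the observable $A_G$ is a sum of independent terms. Its mean is $-nS(B|X_GU)$. Its variance is at most $n\E\tr\bigl(\sigma_G(\log\sigma_G)^2\bigr)=O(n)$, with a constant depending only on $d$. Apply Chebyshev's inequality and (a).

(c) The projector is at most $2^{-\beta}\omega_{H\setminus J}^{-1/2}\,\omega_H\,\omega_{H\setminus J}^{-1/2}$. The state $\E_{x_J}\omega_H$ is invariant under the permutations that fix $(u,x_{H\setminus J})$. Apply (U2).
\end{proof}

We first consider the individual scenarios, which include the two-user problem of \cite{CD}. For sender $i$, let $\W_i(x,q)$ be the output when its input is $x$ and the other inputs have joint distribution $q$. Let $I_i(p,q)$ be the Holevo information of $\W_i(\cdot,q)$ with input distribution $p$, and put
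\[
C_i=\max_p\min_qI_i(p,q).
\]

\begin{definition}
The channel $\W$ is \emph{regular} if all its outputs are positive definite and, for each $i$, there is a pair $(p_i^*,q_i^*)$ with the following properties. The distribution $p_i^*$ is the unique maximizer of $I_i(\cdot,q_i^*)$, and $q_i^*$ is the unique minimizer of $I_i(p_i^*,\cdot)$. The dispersion $V_i$ of $\W_i(\cdot,q_i^*)$, defined by \eqref{eq:V}, is positive.
\end{definition}

Such a pair is a saddle point, so $I_i(p_i^*,q_i^*)=C_i$.

\begin{theorem}\label{thm:second}
Let $\W$ be a regular $k$-user channel with the individual scenarios, and let $\epsilon_1,\dots,\epsilon_k\in(0,1)$. There is a sequence of Byzantine codes that satisfies, for all $i$ simultaneously, $e_i\le\epsilon_i$ and
\begin{equation}\label{eq:second}
N_i=nC_i+\sqrt{nV_i}\,\Phi^{-1}(\epsilon_i)+o(\sqrt n).
\end{equation}
Conversely, for every sequence of Byzantine codes with $e_i\le\epsilon_i$, the right-hand side is an upper bound on $N_i$.
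\end{theorem}

\begin{proof}
For the converse, let the other senders draw their joint input from $q_i^*$, independently at each position. For some value of the keys, we obtain a code for the memoryless channel $\W_i(\cdot,q_i^*)$ with average error at most $\epsilon_i$. The bound of \cite{TT} applies.

For the direct part, fix $i$ and drop this index from $C_i,V_i,I_i,\W_i,p_i^*,q_i^*$. Use Lemma \ref{lem:tests} with $H=\{i\}$, constant $u$ and input distribution $p^*$. Put $\Xi=\log\omega_H-\log\omega_\emptyset$. We claim that for every real $\tau$,
\begin{equation}\label{eq:clt}
\limsup_{n\to\infty}\max_s\Pr\bigl[\Xi<nC+\tau\sqrt n\bigr]\le\Phi(\tau/\sqrt V).
\end{equation}
By compactness, it suffices to consider subsequences of attacks whose types $q_n$ converge to some $q$. If $q\ne q^*$, then $I(p^*,q)>C$, and the probability tends to zero by Lemma \ref{lem:tests}(b).

Suppose that $q=q^*$. Fix $\xi\in\mathbb R$ and put $\vartheta=\xi/\sqrt n$. For $G\in\{\emptyset,H\}$, the operator $\Delta_G=e^{\ii\vartheta\log\omega_G}-e^{\ii\vartheta A_G}$ is normal, and $\E\tr(\rho\Delta_G^\dagger\Delta_G)\to0$ by Lemma \ref{lem:tests}(a). We have $e^{\ii\vartheta\Xi}=e^{\ii\vartheta\log\omega_H}e^{-\ii\vartheta\log\omega_\emptyset}$. Each of the two factors is adjacent to $\rho$ under the trace, so two applications of Cauchy--Schwarz give
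\begin{align}
\E\tr\bigl(\rho e^{\ii\vartheta\Xi}\bigr)&=\E\tr\bigl(\rho e^{\ii\vartheta A_H}e^{-\ii\vartheta A_\emptyset}\bigr)+o(1)\notag\\
&=\prod_{t=1}^n\sum_xp^*(x)\tr\bigl(\W(x,s_t)e^{\ii\vartheta a_x}e^{-\ii\vartheta b}\bigr)+o(1).\label{eq:char}
\end{align}
Here $a_x=\log\W(x,q_n)$ and $b=\log\sum_xp^*(x)\W(x,q_n)$. These operators are uniformly bounded because the outputs are positive definite. For a joint input letter $y$ of the other senders, let
\[
\alpha_n(y)=\sum_xp^*(x)\tr\bigl(\W(x,y)(a_x-b)\bigr),\qquad\beta_n(y)=\sum_xp^*(x)\tr\bigl(\W(x,y)(a_x^2-2a_xb+b^2)\bigr).
\]
By Taylor expansion, the product in \eqref{eq:char} equals
\[
\exp\Bigl(\ii\vartheta nI(p^*,q_n)-\frac{\xi^2}2\sum_yq_n(y)\bigl(\beta_n(y)-\alpha_n(y)^2\bigr)+O(n^{-1/2})\Bigr).
\]
Since $a_x$ commutes with $\W(x,q_n)$,
\[
\sum_yq_n(y)\beta_n(y)=\sum_xp^*(x)\tr\bigl(\W(x,q_n)(a_x-b)^2\bigr)\longrightarrow V+C^2 .
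\]
Let $\alpha(y)=\lim_n\alpha_n(y)$. The derivative of $I(p^*,\cdot)$ at $q^*$ toward the point mass at $y$ is $\alpha(y)-C$, and it is nonnegative by minimality. Since $\sum_yq^*(y)\alpha(y)=C$, we get $\alpha(y)=C$ on the support of $q^*$. Thus $\sum_yq_n(y)\alpha_n(y)^2\to C^2$.

By L\'evy's continuity theorem, $(\Xi-nI(p^*,q_n))/\sqrt n$ converges in distribution to a centered normal variable of variance $V$. As $I(p^*,q_n)\ge C$, claim \eqref{eq:clt} follows.

Now take $\tau<\sqrt V\,\Phi^{-1}(\epsilon_i)$ and $N_i=\lfloor nC+\tau\sqrt n-n^{1/4}\rfloor$. Let the key of sender $i$ be a codebook with independent letters of law $p^*$. Apply \eqref{eq:HN} with $c=1/n$ to the projectors $\{\Xi\ge nC+\tau\sqrt n\}$ of its codewords. By \eqref{eq:clt} and Lemma \ref{lem:tests}(c), the error under every attack is at most
\[
\Phi(\tau/\sqrt V)+o(1)+(n+3)n^\kappa2^{-n^{1/4}}.
\]
Doing this for each $i$ gives an informed code. Theorem \ref{thm:main} with $\delta=1/n$ converts it into a Byzantine code that has $e_i\le\epsilon_i$ for all $i$ and large $n$, at a cost of $O(\log n)$ bits. Letting each $\tau$ approach its upper limit sufficiently slowly yields \eqref{eq:second}.
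\end{proof}

As an example, let two senders write their bits on the noncommuting Pauli observables $\mathsf Z$ and $\mathsf X$ of one qubit:
\[
\W(x_1,x_2)=\tfrac12\bigl(I+\lambda(-1)^{x_1}\mathsf Z+\lambda(-1)^{x_2}\mathsf X\bigr),\qquad0<\lambda<1/\sqrt2 .
\]
For uniform $p$ and $y=q(0)-q(1)$, we have $I_i(p,q)=\zeta(\lambda^2+\lambda^2y^2)-\zeta(\lambda^2y^2)$, where $\zeta(t)=\sum_{m\ge1}t^m/(2m(2m-1)\ln2)$. Since $\zeta$ is strictly convex, $y=0$ is the unique minimizer. At this point $\W_i(\cdot,q)$ is a binary symmetric channel with crossover probability $(1-\lambda)/2$. So $\W$ is regular, and both senders attain the capacity and the dispersion of this binary symmetric channel at the same time.

For a general adversary structure, the informed receiver must decode several honest senders together. The next lemma is a form of Sen's tilting argument \cite{Sen}, with message labels as in \cite{Wilde}. We include the proof because we need a decoder that does not depend on the received state. For message tuples $m\ne m'$, let $J(m,m')$ be the set of coordinates in which they differ.

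\begin{lemma}\label{lem:tilt}
For every $\epsilon>0$ and finite set $H$ there is a constant $c(\epsilon,|H|)$ with the following property. Given projectors $\Pi_{J,m}$ for $\emptyset\ne J\subseteq H$ and $m\in\prod_{i\in H}M_i$, there is a POVM $\{D_m\}$ such that, for all $m$ and all states $\rho$,
\[
\tr\bigl(\rho(I-D_m)\bigr)\le\epsilon+c(\epsilon,|H|)\sum_J\tr\bigl(\rho(I-\Pi_{J,m})\bigr)+4\sum_{m'\ne m}\tr\bigl(\rho\,\Pi_{J(m,m'),m'}\bigr).
\]
\end{lemma}

\begin{proof}
We may assume $\epsilon\le1$. Let $\mathcal H$ be the given Hilbert space. Take an auxiliary space with orthonormal basis $e(G,m_G)$, $G\subseteq H$, and write $e_0$ for the single vector with $G=\emptyset$. Let $\mathcal K_m$ be the span of the $2^{|H|}$ basis vectors that belong to $m$, and put
\[
t_G(m)=e_0+2^{-|H|/2}\epsilon\sum_{\emptyset\ne G'\subseteq G}e(G',m_{G'}).
\]
For fixed $m$ these vectors have squared norm at most $2$, and they are linearly independent by triangularity. The least eigenvalue $\lambda>0$ of their Gram matrix depends only on $\epsilon$ and $|H|$. Let $\Gamma_m$ project onto the orthogonal complement, within $\mathcal H\otimes\mathcal K_m$, of
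\[
\mathcal N_m=\sum_{J\ne\emptyset}\ker\Pi_{J,m}\otimes t_{H\setminus J}(m).
\]

For a unit vector $\psi$, let $\Psi=\psi\otimes t_H(m)/\|t_H(m)\|$. A vector $\nu=\sum_J\phi_J\otimes t_{H\setminus J}(m)$ with $\phi_J\in\ker\Pi_{J,m}$ satisfies
\[
\|\nu\|^2\ge\lambda\sum_J\|\phi_J\|^2,\qquad|\langle\nu|\Psi\rangle|\le\sqrt2\sum_J\|\phi_J\|\,\|(I-\Pi_{J,m})\psi\| .
\]
Hence $\|(I-\Gamma_m)\Psi\|^2\le2\lambda^{-1}\sum_J\|(I-\Pi_{J,m})\psi\|^2$.

If $J=J(m,m')$, the projection of $t_H(m)$ onto $\mathcal K_{m'}$ is $t_{H\setminus J}(m')$. Since $\Gamma_{m'}$ annihilates $\mathcal N_{m'}$, we get $\|\Gamma_{m'}\Psi\|\le\|\Pi_{J,m'}\psi\|$.

The decoder appends $e_0$ and measures the POVM from \eqref{eq:HN}. The states $e_0$ and $t_H(m)/\|t_H(m)\|$ have trace distance at most $\epsilon$. Taking $c=1$ in \eqref{eq:HN} proves the claim for pure $\rho$, and linearity extends it to all states.
\end{proof}

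\begin{theorem}\label{thm:region}
Let $\W$ be a $k$-user Byzantine multiple-access classical-quantum channel with adversary structure $\mathcal A$. Its random capacity region is the closure of the set of nonnegative tuples for which there are a finite-valued $U$ and a distribution $p(u)\prod_ip_i(x_i|u)$ such that
\begin{equation}\label{eq:region}
\sum_{i\in J}R_i\le\min_{q(x_T|u)}I\bigl(X_J;B\,\big|\,X_{T^c\setminus J}U\bigr)\qquad\text{for all }T\in\mathcal A,\ \emptyset\ne J\subseteq T^c .
\end{equation}
The mutual information is evaluated for the input distribution $p(u)q(x_T|u)\prod_{i\notin T}p_i(x_i|u)$.
\end{theorem}

\begin{proof}
Assume \eqref{eq:region} and fix $\zeta>0$. Choose words $u$ whose types converge to the distribution of $U$, and let $N_i=\lfloor n(R_i-3\zeta)^+\rfloor$. The key of sender $i$ is a codebook whose letters are independent, with law $p_i(\cdot|u_t)$ at position $t$. These encoders do not depend on the scenario. Write $N_J=\sum_{i\in J}N_i$ and $R_J=\sum_{i\in J}R_i$.

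Fix $T\in\mathcal A$ and let $H=T^c$. If $J$ contains a sender with $N_i=0$, put $\Pi_{J,m}=I$. Such a set never occurs as $J(m,m')$. For every other $J$, put
\[
\Pi_{J,m}=\{\omega_H\ge2^{N_J+n\zeta}\omega_{H\setminus J}\},
\]
evaluated at the codewords of $m$. Then $N_J+n\zeta\le n(R_J-2\zeta)$.

For large $n$, the single-letter state of every attack satisfies $I(X_J;B|X_{H\setminus J}U)\ge R_J-\zeta$. By Lemma \ref{lem:tests}(b), each test therefore rejects the transmitted tuple with vanishing probability, uniformly in the attack. If $J(m,m')=J$, the codewords of $m'$ in the coordinates $J$ are independent of all transmitted codewords. By Lemma \ref{lem:tests}(c), the expected sum of $\tr(\rho\Pi_{J,m'})$ over these $m'$ is at most $n^\kappa2^{-n\zeta}$.

Lemma \ref{lem:tilt}, with $\epsilon$ tending to zero sufficiently slowly, gives informed codes with vanishing errors. Theorem \ref{thm:main} with $\delta=1/n$ turns them into Byzantine codes of the same asymptotic rates. Letting $\zeta\to0$ completes the direct part.

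For the converse, consider a Byzantine code whose errors are at most $e$. Let $U$ be uniform on $[n]$. Let $p_i(\cdot|t)$ be the law of the $t$-th letter of an honest sender $i$, averaged over its message and key. Fix $T$, $J$ and $q(\cdot|t)$, and put $H=T^c$. Fix the keys of the dishonest senders, and let them draw their joint input from $q(\cdot|t)$, independently at each position $t$. Fano's inequality, data processing and the independence of the messages and keys give
\begin{align*}
(1-e)N_J-1&\le I\bigl(m_J\gamma_J;B^n\,\big|\,m_{H\setminus J}\gamma_{H\setminus J}\bigr)
=S(B^n|X^n_{H\setminus J})-S(B^n|X^n_H)\\
&\le\sum_{t=1}^n\bigl(S(B_t|X_{H\setminus J,t})-S(B_t|X_{H,t})\bigr)=nI(X_J;B|X_{H\setminus J}U).
\end{align*}
The second inequality uses subadditivity and the fact that the output given $X_H^n$ is a product state. The distributions $p_i(\cdot|t)$ do not depend on $T$, $J$ or $q$. Hence the rates $((1-e)N_i-1)^+/n$ satisfy \eqref{eq:region}. Letting $n\to\infty$ and $e\to0$ proves the converse.
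\end{proof}

The region \eqref{eq:region} has the same form as the classical region of \cite{SBDP0} and \cite{SBDP}. For two senders it removes the disturbance term from \eqref{eq:CD}.

\begin{corollary}
For every two-user Byzantine multiple-access classical-quantum channel with at most one dishonest sender, the random capacity region is $[0,C_1]\times[0,C_2]$.
\end{corollary}

\begin{proof}
The constraints for $T=\{2\}$ and $T=\{1\}$ imply $R_1\le C_1$ and $R_2\le C_2$. Take $U$ constant and let $p_i$ attain $C_i$. Then $(C_1,C_2)$ meets these two constraints. For the independent inputs $p_1,p_2$ we have $C_1\le I(X_1;B)\le I(X_1;B|X_2)$, and likewise for sender 2. Also $C_1+C_2\le I(X_1;B)+I(X_2;B|X_1)=I(X_1X_2;B)$. So the constraints for $T=\emptyset$ hold as well.
\end{proof}

\section{Conclusion and Future Directions}

For random codes with private keys and a fixed list of scenarios, a single measurement performs as well as the informed decoders, up to an additional error $\delta$ and $O(1+\log(1/\delta))$ bits per sender. Measurement disturbance therefore does not reduce the random capacity region. For regular channels with the individual scenarios, it does not change the second-order rates either. It can matter when the error must be exponentially small or zero, where the example of Section \ref{sec:example} loses a number of bits linear in the block length.

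We do not know the optimal dependence on $L$ in Theorem \ref{thm:main}, or the optimal constant in front of $\log(1/\delta)$. The exact trade-off between rates and error exponents also remains open. Finally, our construction relies on secret keys, and we have not treated deterministic codes or the identification of the dishonest senders.

\end{document}
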